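# Minimax Homogeneity Pursuit for 3D Point Clouds with Heavy Tails and Outliers

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how far apart the group-specific mean functions of $n$ three-dimensional point clouds must be for their latent groups to be recovered exactly. The errors need only a moment of order $q>1$, and an adversary may overwrite a fraction of every cloud. We estimate the groups by the partition with the most blocks among those certified by a family of sample-splitting tests. The number of groups and their sizes are unknown and unrestricted, and the separation may vanish. A lower bound shows that the resulting separation rate is minimax up to constants. Without outliers, a finite variance gives the rate predicted by Gaussian mixture theory, and large groups are polynomially easier to recover than small ones. Under a variance bound alone, $\log n$ outliers per cloud remove this advantage completely.

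## 1 Introduction

Imaging studies often record a response at $N$ common locations of an irregular solid for each of $n$ subjects. Dong et al. (2026) modelled such point clouds by nonparametric regression with latent groups. They smooth each cloud with trivariate splines, cluster the fits by complete linkage, and select the number of groups by a ratio criterion. Their main result (Theorems 2 and 3 and Corollary 4) asserts that the number of groups and the membership are estimated consistently. It requires a fixed number of groups of comparable sizes, a fixed $L^1$ separation, polynomially many clouds, and errors with $2+\eta$ moments. They leave outliers and heavy tails as an open problem.

Latent groups of regression curves were studied earlier by Vogt and Linton (2017, 2020), whose methods also compare individual fits. Optimal separation conditions are known mainly for Gaussian mixtures. Ndaoud (2022), X. Chen and Yang (2021) and J. Chen and Yang (2026) obtain sharp constants for a known number $K=O(\log n)$ of components. For any known number of balanced components in $\mathbb R^p$, Even et al. (2024) show that the optimal squared separation has order $\log n+\sqrt{pK\log n/n}$. In robust clustering, Jana et al. (2023) allow entire observations to be outliers. Here every subject may be partly corrupted, as in the cellwise model of Alqallaf et al. (2009). Related robust testing and estimation problems are treated by Canonne et al. (2023), Kania et al. (2025) and Li and Neykov (2026). To our knowledge, the optimal separation for exact recovery under moment conditions and cellwise outliers has not been determined.

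We make three contributions. First, we prove exact recovery with any unknown number of groups, arbitrary group sizes, vanishing separation, possibly infinite variance, and adversarial outliers. Second, we prove a matching lower bound, which identifies when the other members of a group help to classify a cloud. Third, we show that a change of method is needed: the consistency statement of Dong et al. (2026) fails when $n$ is a sufficiently large power of $N$.

Section 2 describes the model and the estimator. Section 3 states the results, and Section 4 lists what remains open. The proofs are in Appendix A.

## 2 Model and Estimation Methodology

Let $\Omega\subset\mathbb R^3$ be a polyhedral domain with a fixed triangulation $\triangle$. Let $\mathcal G=\{\mathcal G_1,\dots,\mathcal G_{K_0}\}$ be a partition of $\{1,\dots,n\}$, and put $n_k=|\mathcal G_k|$. The clean responses are
$$
Y_{ij}=\mu_i(\boldsymbol p_j)+\varepsilon_{ij},\qquad \mu_i=g_k\ \text{ for } i\in\mathcal G_k,\qquad j=1,\dots,N .
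$$
We observe the locations and an array $\widetilde Y$ that differs from $Y$ in at most $\alpha N$ entries of each cloud. The case $\alpha=0$ is the model of Dong et al. (2026).

The functions have $d+1\ge2$ bounded derivatives, and the errors have $q>1$ moments. Put
$$
\beta=\frac3{d+1},\qquad q'=\frac q{q-1},\qquad r=\max(2,q').
$$
Fix a confidence parameter $\ell$ with $\max(1,\log n)\le\ell\le N$. The separation rate for groups of size $m$ is $\rho(m)=\max\{\rho_0(m),\rho_1(\alpha)\}$, where
$$
\rho_0(m)=\max\Big\{\Big(\frac{\ell}{N}\Big)^{1/r},\ \Big(\frac{\ell}{mN^2}\Big)^{1/(2r+\beta)}\Big\},\tag{1}
$$
$$
\rho_1(\alpha)=\max\Big\{\alpha^{1/q'},\ \Big(\frac{\alpha^2}{N}\Big)^{1/(2q'+2+\beta)},\ \Big(\frac{\alpha}{N}\Big)^{1/(2q'+\beta)}\Big\}.\tag{2}
$$
Note that $N^{-1/2}\le\rho(m)\le1$.

### 2.1 Local Polynomials over Triangulations

Each tetrahedron of $\triangle$ is an affine image of $T_0=\{0\le x\le y\le z\le1\}$. For an integer $L\ge1$, the Freudenthal subdivision cuts $T_0$ into $L^3$ congruent copies of $T_0/L$. This induces a subdivision $\triangle_L$ of $\Omega$.

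In each tetrahedron of $\triangle_L$, take as nodes the $D=\binom{d+3}{3}$ points whose barycentric coordinates are multiples of $1/d$. A polynomial of degree at most $d$ is determined by its values at these points (Lai and Schumaker, 2007). List all nodes as $\boldsymbol x_1,\dots,\boldsymbol x_P$, counting each tetrahedron's nodes separately, so that $P\asymp L^3$. We write $\operatorname{ave}$ for the average over $a=1,\dots,P$.

Split the indices $j$ into residue classes modulo $2D$. Assign one class to each pair consisting of one of the $D$ node positions and a *half* $e\in\{1,2\}$. Let $J_a^e$ contain the indices in the class of $(a,e)$ whose locations lie in the tetrahedron of node $a$. These sets are disjoint. The least squares polynomial of degree $d$ fitted to values $(y_j)_{j\in J_a^e}$ equals $\sum_{j\in J_a^e}w_jy_j$ at $\boldsymbol x_a$. This defines the weights $w_j$, which we set to zero if the fit is not unique.

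### 2.2 Testing Two Clouds with Reference Sets

We test $\mu_i=\mu_{i'}$ with the help of two disjoint sets $S,S'$ of $m$ clouds each. These sets supply, from the second half of the data, a direction along which the first halves of clouds $i$ and $i'$ are compared.

If $\alpha=0$, replace $q$ by $\min(q,2)$ in constructing the test. This does not change $\rho$. Set
$$
\delta=\rho(m),\quad L=\lceil\delta^{-1/(d+1)}\rceil,\quad \tau=\delta^{-1/(q-1)},\quad t=\frac{\delta^{-\beta}}N,\quad v=\tau^{(2-q)_+},\quad z=\sqrt{\frac{v\ell}N}.
$$
Let $[y]_\tau$ denote $y$ clipped to $[-\tau,\tau]$. For disjoint sets $I,I'$ of equal size, define the *contrast*
$$
X_a^e(I,I')=\frac1{|I|}\sum_{j\in J_a^e}w_j\Big(\sum_{h\in I}[Y_{hj}]_\tau-\sum_{h\in I'}[Y_{hj}]_\tau\Big),\qquad a=1,\dots,P.
$$
We use three contrasts, all with the above $L$ and $\tau$:
$$
U=X^1(\{i\},\{i'\}),\qquad W=X^1(S,S'),\qquad V=X^2(S,S').
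$$
A tilde indicates that a quantity is computed from $\widetilde Y$. Let $A$ be a large constant.

**The case $\alpha=0$.** Put $\lambda=A^2(\delta+\tau t/m)$ and $u_a=[V_a/\lambda]_1$. The test $(i,i';S,S')$ rejects if
$$
\Lambda:=\operatorname{ave}\sum_{j\in J_a^1}w_j\,[u_a(Y_{ij}-Y_{i'j})]_\tau\ >\ A\Big(\delta\operatorname{ave}|u_a|^q+\frac{\tau\ell}N\Big).\tag{3}
$$
This is a truncated mean in the spirit of Catoni (2012).

**The case $\alpha>0$.** Put $\lambda=\delta+\sqrt t+\tau t$. Define
$$
\kappa(x,y)=\lambda\int_0^{1/\lambda}\frac{\sin(\omega x)\sin(\omega y)}{\omega^2}\,d\omega ,
$$
a band-limited relative of the distance kernel of Székely and Rizzo (2009). For $x,y\in\mathbb R^P$, let $\mathcal K(x,y)=\operatorname{ave}\kappa(x_a,y_a)$ and $Z(y)=\{\operatorname{ave}\min(y_a^2,\lambda^2)\}^{1/2}$. The test rejects if
$$
\mathcal K(\widetilde U,\widetilde V)>A\widetilde B,\qquad\text{where}\quad B=\delta^2+\delta\,|\mathcal K(W,V)|^{1/2}+zZ(V).\tag{4}
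$$

### 2.3 Estimation of Group Membership and the Number of Groups

For two distinct blocks $\mathcal B,\mathcal B'$ of a candidate partition, let $S$ and $S'$ consist of their $\min(|\mathcal B|,|\mathcal B'|)$ smallest indices. Call the partition *certified* if, for every two distinct blocks, the test $(i,i';S,S')$ rejects for all $i\in\mathcal B$ and $i'\in\mathcal B'$. The one-block partition is always certified.

The estimator $\widehat{\mathcal G}$ is a certified partition with the largest number of blocks, and $\widehat K$ is that number. Building estimators from tests is a classical idea; see Birgé (2006).

We also define a *pairwise estimator* $\widehat{\mathcal G}^{\rm pw}$. Join $i$ and $i'$ whenever the test $(i,i';\{i\},\{i'\})$ does not reject, and take the connected components. This requires $O(n^2N)$ elementary operations and evaluations of $\kappa$.

## 3 Asymptotic Theory

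Write $\|f\|_1=\int_\Omega|f|$. Positive constants $c,C$ may change from line to line. They depend only on $\triangle$, $d$, $q$ and the density bounds in (A3). Our assumptions are as follows.

- **(A1)** Each $g_k$ lies in $\mathcal W^{d+1,\infty}(\Omega)$, with derivatives of orders $0,\dots,d+1$ bounded by one.
- **(A2)** Given the locations, the errors are independent and centred, and $\mathbb E|\varepsilon_{ij}|^q\le1$. If $d=1$ and $\alpha>0$, we take $q\le3$.
- **(A3)** The locations are i.i.d., with a density on $\Omega$ bounded between two positive constants.
- **(A4)** Either $\alpha=0$ or $\ell/N\le\alpha\le1$. The corrupted positions and values may be chosen, possibly at random, after seeing all the clean data.

**Remark 1.** The unit bounds are a normalization. The error laws are unknown and may depend on both $i$ and $j$. Any smaller positive contamination level is covered by running the procedure with $\alpha=\ell/N$. Dong et al. (2026) do not list independence among their conditions, but our proofs use it.

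Theorem 1 gives exact recovery of the number of groups and the membership.

**Theorem 1.** *Assume (A1)–(A4), and let $A$ be a sufficiently large constant. There is a constant $M$, depending only on $A,\triangle,d,q$ and the density bounds, such that the following statements hold with probability at least $1-Ce^{-\ell}-C\exp(-cN^{1/7})$.*

1. *$\widehat K\le K_0$, whatever the separation.*
2. *If $\|g_k-g_{k'}\|_1\ge M\rho(\min(n_k,n_{k'}))$ for all $k\ne k'$, then $\widehat K=K_0$ and $\widehat{\mathcal G}=\mathcal G$.*
3. *If $\|g_k-g_{k'}\|_1\ge M\rho(1)$ for all $k\ne k'$, then $\widehat{\mathcal G}^{\rm pw}=\mathcal G$.*

**Remark 2.** Any $1\le K_0\le n$ is allowed, as are singleton groups. Neither estimator is given $K_0$, the group sizes or the separation. With $\ell=\log(nN)$ and a fixed separation, both are consistent whenever $\log n=o(N)$ and $\alpha\to0$.

In the setting of Dong et al. (2026), with $n\asymp N^\nu$ and $\nu>0$, the fixed separation can be replaced by a constant multiple of
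$$
\max\Big\{\sqrt{\frac{\log n}N},\ \Big(\frac{\log n}{nN^2}\Big)^{(d+1)/(4d+7)}\Big\}.
$$
This is polynomially smaller than $(\log N/N)^{(d+1)/(2d+5)}$, the best accuracy they state for the individual fits.

Theorem 2 shows that no term in (1) or (2) can be improved, even if $K_0=2$ is known.

**Theorem 2.** *Let $\ell=\log n\le N$, let $n$ and $N$ exceed a sufficiently large constant, and let $1\le m\le n/3$. Fix a design density as in (A3) and a level $\alpha$ as in (A4). For every estimator of $\mathcal G$, there is a model satisfying (A1)–(A4) with*
$$
K_0=2,\qquad \min(n_1,n_2)\ge m,\qquad \|g_1-g_2\|_1\ge c\rho(m),
$$
*under which the estimator is wrong with probability at least $1/3$.*

Let $\rho^*(m)$ be the infimum of those $\Delta$ for which some estimator has error probability at most $1/4$ over all models with group sizes at least $m$ and pairwise $L^1$ distances at least $\Delta$. The two theorems combine as follows.

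**Corollary 3.** *Under the conditions of Theorem 2, $c\rho(m)\le\rho^*(m)\le C\rho(m)$. The single estimator $\widehat{\mathcal G}$ attains this rate for all $m$.*

**Remark 3.** Let $q\ge2$ and $\alpha=0$. Then $\rho(m)$ is the rate obtained from the Gaussian threshold of Even et al. (2024) by substituting squared separation $N\rho^2$, dimension $\rho^{-\beta}$ and $m=n/K$. Finite variance, unequal sizes and an unknown $K_0$ therefore cost only a constant factor.

**Remark 4.** The term $\rho_1(\alpha)$ does not involve $m$. For $q\le2$, its middle term is dominated by the other two, and $\rho_1(\ell/N)=\rho_0(1)$. Thus $\log n$ outliers per cloud make large groups as hard to recover as singletons. For example, take $d=1$, $q=2$ and $m\asymp n\asymp N$. The minimax separation is $(\log N/N)^{1/2}$ without outliers and $(\log N/N^2)^{2/11}$ with $\log n$ outliers per cloud.

The pairwise estimator is rate-optimal whenever $\rho(1)\asymp\rho(m)$. This holds if $m$ is bounded, if $q\le2$ and $\alpha\ge\ell/N$, or if $\alpha\ge\sqrt{\ell/N}$.

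The last result explains why we do not cluster linear spline fits.

**Proposition 4.** *Let $\eta>0$, $\nu>1+\eta$ and $n=\lceil N^\nu\rceil$. Suppose there are $K_0\ge2$ groups, each with at least two members, and that the mean functions are uniformly bounded. There is a fixed symmetric law with a finite moment of order $2+\eta$ for which the following holds with i.i.d. errors and $\alpha=0$. Along a subsequence of $N$, with probability at least $e^{-1}-o(1)$, no stage of the agglomerative algorithm of Dong et al. (2026) equals $\mathcal G$.*

**Remark 5.** Their Condition (C4) allows every $\nu\ge0$. Their Theorem 2 and Corollary 4 therefore need a further restriction linking $\nu$ and $\eta$. Theorem 1 needs none.

## 4 Conclusion

The minimax separation for recovering latent groups of point clouds is the larger of a noise term, which improves with the group size, and an outlier term, which does not.

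Several questions remain. The bounds need not match when $0<\alpha N<\log n$, or when $d=1$, $q>3$ and $\alpha>0$. We have not identified sharp constants, and the tests use $d$, $q$, $\alpha$ and the bounds in (A1)–(A3). Finally, $\widehat{\mathcal G}$ is defined by an exhaustive search. The evidence of Even et al. (2024) suggests that its rate may not be attainable in polynomial time when there are many groups.

## Appendix A: Proofs

We use Bernstein's inequality in the martingale form of Freedman (1975). If a martingale has increments bounded by $b$ and total conditional variance at most $\sigma^2$, then its final value is within $\sqrt{2\sigma^2x}+bx$ of its initial value with probability at least $1-2e^{-x}$. Constants $c,C$ do not depend on $A$ or $M$, while $C_A$ may depend on $A$.

### A.1 The design and the contrasts

**Lemma A.1.** *With probability at least $1-C\exp(-cN^{1/7})$, the following holds for all $L\le2N^{2/7}$. Every tetrahedron of $\triangle_L$ contains at most $CN/P$ locations, and $|w_j|\le CP/N$. For every $f$ whose derivatives of orders up to $d+1$ are bounded by $2$,*
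$$
\Big|\sum_{j\in J_a^e}w_jf(\boldsymbol p_j)-f(\boldsymbol x_a)\Big|\le CL^{-d-1},\qquad
\|f\|_1\le C\operatorname{ave}|f(\boldsymbol x_a)|+CL^{-d-1}.\tag{5}
$$

*Proof.* Transport a fixed basis of the polynomials of degree at most $d$ from $T_0$ to the tetrahedron of node $a$, and call the resulting vector $\pi$. By (A3), the matrix
$$
\Sigma=\frac PN\sum_{j\in J_a^e}\pi(\boldsymbol p_j)\pi(\boldsymbol p_j)^\top
$$
has an expectation with eigenvalues in $[c,C]$ for large $N$. Small $N$ are absorbed in the constants.

Apply Bernstein's inequality to the entries of $\Sigma$ and to the number of locations in the tetrahedron. This gives $\|\Sigma^{-1}\|\le C$ and the count bound, except with probability $Ce^{-cN/P}$. Since $N/P\ge cN^{1/7}$ and there are $O(N^2)$ triples $(L,a,e)$, a union bound gives the stated probability.

Now $w_j=(P/N)\pi(\boldsymbol x_a)^\top\Sigma^{-1}\pi(\boldsymbol p_j)$, so $|w_j|\le CP/N$ and $\sum_{j\in J_a^e}|w_j|\le C$. On each tetrahedron, $f$ is within $CL^{-d-1}$ of a polynomial of degree at most $d$. The weights reproduce this polynomial, and its supremum is at most $C$ times its largest absolute nodal value. This proves (5). ∎

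In Sections A.1–A.3 we condition on a design satisfying Lemma A.1. Let $\mathcal F$ be the $\sigma$-field generated by the clean second-half data. The definitions give
$$
t\asymp P/N,\qquad L^{-d-1}\le\delta,\qquad\tau^{1-q}=\delta,\qquad\delta^{q'}=\delta/\tau,
$$
and $v=\tau\delta$ for $q\le2$, while $v=1$ for $q\ge2$.

For a contrast $X=X^e(I,I')$, let $f_X\in\mathbb R^P$ hold the nodal values of $|I|^{-1}(\sum_{h\in I}\mu_h-\sum_{h\in I'}\mu_h)$. Since $\mathbb E|Y_{hj}|^q\le2^q$, clipping changes the mean of $Y_{hj}$ by at most $C\delta$ and leaves a second moment of at most $Cv$. Hence, by Lemma A.1,
$$
|\mathbb EX_a-f_{X,a}|\le C\delta,\qquad\operatorname{Var}X_a\le Cvt/|I|.\tag{6}
$$

**Lemma A.2.** *Let each $\varphi_a$ be a deterministic $\chi_a$-Lipschitz function. With probability at least $1-2e^{-x}$,*
$$
\big|\operatorname{ave}\{\varphi_a(X_a)-\mathbb E\varphi_a(X_a)\}\big|\le C\sqrt{\operatorname{ave}\chi_a^2\cdot\frac{vx}{|I|N}}+C\max_a\chi_a\cdot\frac{\tau x}{|I|N}.
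$$

*Proof.* Reveal the clipped responses one at a time. For $j\in J_a^e$, the average is Lipschitz in $[Y_{hj}]_\tau$ with constant $b_a=C\chi_a/(|I|N)$. The corresponding Doob martingale increment is bounded by $2\tau b_a$ and has conditional variance at most $Cvb_a^2$. Each node involves at most $C|I|N/P$ responses. Freedman's inequality finishes the proof. ∎

### A.2 Level and power of the tests

**Lemma A.3.** *Let $A$ be large, and let $M$ be large given $A$. There is an event $E$ with $\mathbb P(E^c)\le Ce^{-\ell}$ such that every test $(i,i';S,S')$ has the following properties.*

*(a) If $i$ and $i'$ are in the same group, there is an event $\mathcal N$ such that, on $E$, the test rejects only if $\mathcal N$ occurs. The event $\mathcal N$ is determined by $\mathcal F$ and the clean data of clouds $i,i'$, and $\mathbb P(\mathcal N\mid\mathcal F)\le2e^{-10\ell}$.*

*(b) If $S\cup\{i\}\subset\mathcal G_k$, $S'\cup\{i'\}\subset\mathcal G_{k'}$ and $\|g_k-g_{k'}\|_1\ge M\rho(|S|)$, then $\mathbb P(E\text{ and no rejection})\le Ce^{-10\ell}$.*

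**Proof for $\alpha=0$.** Here $q\le2$ and $v=\tau\delta$. Take $E$ to be the sure event, and put $h_a=\sum_{j\in J_a^1}w_j(\mu_i-\mu_{i'})(\boldsymbol p_j)$.

Given $\mathcal F$, the variable $[u_a(Y_{ij}-Y_{i'j})]_\tau$ has clipping bias at most $C\delta|u_a|^q$ and second moment at most $C\tau\delta|u_a|^q$. So $\Lambda$ is a sum of independent terms bounded by $C\tau/N$, with total variance at most $C(\tau/N)\,\delta\operatorname{ave}|u_a|^q$. For large $A$, Bernstein's inequality gives
$$
|\Lambda-\operatorname{ave}u_ah_a|\le A\big(\delta\operatorname{ave}|u_a|^q+\tau\ell/N\big)\tag{7}
$$
with conditional probability at least $1-2e^{-10\ell}$. Let $\mathcal N$ be the failure of (7). Part (a) follows because $h_a=0$ within a group.

For (b), it suffices by (7) to show that, with probability at least $1-2e^{-10\ell}$,
$$
\operatorname{ave}\big(u_ah_a-2A\delta|u_a|^q\big)>2A\tau\ell/N.\tag{8}
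$$
By (1), $\tau\ell/N\le\delta$ and $\tau^2t\ell/(mN)\le\delta^2$. Therefore
$$
\tau\ell/N\le2A^2\delta^2/\lambda.\tag{9}
$$
By (5) and (6), $|\mathbb EV_a-h_a|\le C\delta$ and $\operatorname{Var}V_a\le C\delta\lambda/A^2$. For independent centred variables and $1\le q\le2$, von Bahr and Esseen (1965) proved $\mathbb E|\sum\xi_j|^q\le2\sum\mathbb E|\xi_j|^q$. This yields
$$
\mathbb E|V_a-\mathbb EV_a|^q\le C(t/m)^{q-1}\le C\delta\lambda^{q-1}.
$$

Put $H_a=\min(h_a^2/\lambda,|h_a|)$ and $H=\operatorname{ave}H_a$. Define
$$
\varphi_a(y)=\begin{cases}h_a[y/\lambda]_1-2A\delta\,|[y/\lambda]_1|^q,&|h_a|\le\lambda/4,\\ H_a-4|y-h_a|-2A\delta,&|h_a|>\lambda/4.\end{cases}
$$
We always have $h_a[y/\lambda]_1\ge H_a-4|y-h_a|$. For $|h_a|\le2\lambda$, this follows from Lipschitz continuity. For $|h_a|>2\lambda$, the left side equals $H_a$ unless $|y-h_a|\ge|h_a|/2$, and it is never below $-|h_a|$. Hence the left side of (8) is at least $\operatorname{ave}\varphi_a(V_a)$.

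Suppose $|h_a|\le\lambda/4$. Then $|\mathbb EV_a|\le\lambda/2$ for large $A$, so
$$
|\mathbb E[V_a]_\lambda-\mathbb EV_a|\le\frac{\operatorname{Var}V_a}{2\lambda}\le C\delta,\qquad
\mathbb E|u_a|^q\le\frac{C(|h_a|+\delta)}\lambda .
$$
It follows that
$$
\mathbb E\varphi_a(V_a)\ge H_a-C_A\delta(|h_a|+\delta)/\lambda\ge H_a/2-C_A\delta^2/\lambda .
$$
Suppose instead that $|h_a|>\lambda/4$. Then $H_a\ge\lambda/16$, $\mathbb E|V_a-h_a|\le C\lambda/A^2$ and $A\delta\le\lambda/A$. So $\mathbb E\varphi_a(V_a)\ge H_a/2$ for large $A$.

In both cases the Lipschitz constant of $\varphi_a$ satisfies $\chi_a\le4$ and $\chi_a^2\le C_A(H_a+\delta^2/\lambda)/\lambda$. Apply Lemma A.2 with $x=10\ell$, and use $v/\lambda\le\tau$ and (9). With probability at least $1-2e^{-10\ell}$,
$$
\operatorname{ave}\varphi_a(V_a)\ge H/4-C_A\delta^2/\lambda .
$$
Finally, (5) gives $(cM-C)\delta\le\operatorname{ave}|h_a|\le H+\sqrt{\lambda H}$. Since $\delta\le\lambda$, this forces $H\ge cM\delta^2/\lambda$ for large $M$. Together with (9), this proves (8). ∎

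**Proof for $\alpha\ge\ell/N$.**

*Step 1: scales.* The three terms of (2) give $\alpha\tau\le\delta$, $\alpha\tau\sqrt t\le\delta^2$ and $\alpha\tau^2t\le\delta^2$. Combining these with (1) and the two formulas for $v$, we get
$$
\lambda\tau\ell/N\le\lambda\tau\alpha\le3\delta^2,\qquad z\le\delta,\qquad z\sqrt{vt/m}\le\delta^2,\qquad vt\le\lambda^2.\tag{10}
$$
We also have
$$
t^2\,\mathbb E|[Y_{hj}]_\tau|^3\le C\delta\lambda^2.\tag{11}
$$
Indeed, for $q\le3$ the third moment is at most $C\tau^{3-q}=C\tau^2\delta$. For $q>3$ it is bounded, and (A2) gives $\beta\le1$. In that case $t\le\delta^{2-\beta}\le\delta$ and $t\le\lambda^2$.

*Step 2: the kernel and the outliers.* Let $\Phi(x)(a,\omega)=\sin(\omega x_a)/\omega$. Regard $\Phi(x)$ as an element of $L^2$ of the uniform probability measure on $\{1,\dots,P\}\times(0,1/\lambda]$. Then $\mathcal K(x,y)=\langle\Phi(x),\Phi(y)\rangle$, and
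$$
\|\Phi(x)\|^2\asymp\operatorname{ave}\min(x_a^2,\lambda|x_a|),\qquad|\partial_x\kappa(x,y)|\le2\min(|y|,\lambda).\tag{12}
$$
The first relation follows by a change of variable. The second follows from $|\sin(\omega y)|\le\omega|y|$, the product-to-sum formula, and the bound $|\int_0^b\sin(u)\,du/u|\le2$ for all $b$. In particular, $Z(x)\le C\|\Phi(x)\|$.

Every contrast satisfies $\operatorname{ave}|\widetilde X_a-X_a|\le C\alpha\tau$. By (10) and (12), corruption changes each of $\mathcal K(U,V)$, $\mathcal K(W,V)$ and $Z(V)^2$ by at most $C\delta^2$. Hence $|\widetilde B-B|\le C\delta^2$. Both $B$ and $\widetilde B$ are at least $\delta^2$, so $\widetilde B\asymp B$. These bounds are deterministic.

*Step 3: expectations.* For a sum of independent variables $\xi_j$, Lindeberg's replacement argument bounds the distance between its characteristic function and the Gaussian one with the same mean and variance by $C|\omega|^3\sum_j\mathbb E|\xi_j-\mathbb E\xi_j|^3$. Put $\bar\Phi_X=\mathbb E\Phi(X)$ for $X\in\{U,W,V\}$. By (6) and (11), uniformly in $(a,\omega)$,
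$$
\bar\Phi_X(a,\omega)=e^{-\omega^2\operatorname{Var}(X_a)/2}\,\Phi(f_X)(a,\omega)+O(\delta).\tag{13}
$$
The exponential factor lies in $[c,1]$ by (6) and (10).

Let $F_X=\|\Phi(f_X)\|$ and $F=F_V=F_W$. For $X\in\{U,W\}$, (13) implies
$$
\begin{aligned}
|\langle\bar\Phi_X,\bar\Phi_V\rangle|&\le C\delta(F+\delta)&&\text{if }f_X=0,\\
cF^2-C\delta(F+\delta)\le\langle\bar\Phi_X,\bar\Phi_V\rangle&\le F^2+C\delta(F+\delta)&&\text{if }f_X=f_V .
\end{aligned}\tag{14}
$$

*Step 4: fluctuations.* For $X\in\{U,W\}$, write
$$
\mathcal K(X,V)=\langle\bar\Phi_X,\bar\Phi_V\rangle+\langle\bar\Phi_X,\Phi(V)-\bar\Phi_V\rangle+\langle\Phi(X)-\bar\Phi_X,\Phi(V)\rangle .
$$
By (12) and (13), the function $y\mapsto\mathbb E\kappa(X_a,y)$ has Lipschitz constant at most $\min(2\lambda,|f_{X,a}|+C\delta)$. Lemma A.2, applied to $V$ with $x=6m\ell$, and (10) give
$$
|\langle\bar\Phi_X,\Phi(V)-\bar\Phi_V\rangle|\le C\delta(F_X+\delta).\tag{15}
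$$
Next condition on $\mathcal F$ and apply Lemma A.2 to $X$ with $\varphi_a=\kappa(\cdot,V_a)$. Take $x=6m\ell$ for $X=W$ and $x=10\ell$ for $X=U$. This gives
$$
|\langle\Phi(X)-\bar\Phi_X,\Phi(V)\rangle|\le C\{zZ(V)+\delta^2\}.\tag{16}
$$

Let $E$ be the event that, for all tests, (15) holds for $U$ and $W$ and (16) holds for $W$. Then
$$
\mathbb P(E^c)\le C\sum_{m\ge1}n^{2m+2}e^{-6m\ell}\le Ce^{-\ell}.
$$
Let $\mathcal N$ be the failure of (16) for $U$. It has the measurability and conditional probability required in (a).

Put $\Gamma=\delta^2+\delta F+zZ(V)$. On $E$,
$$
cF^2-C\Gamma\le\mathcal K(W,V)\le F^2+C\Gamma .
$$
The lower bound gives $F^2\le C\{|\mathcal K(W,V)|+\delta^2+zZ(V)\}$, and so $\Gamma\le CB$. The two bounds together give $\delta|\mathcal K(W,V)|^{1/2}\le\delta F+C\delta\sqrt\Gamma\le C\Gamma$. Thus $\widetilde B\asymp B\asymp\Gamma$ on $E$, even when $S$ and $S'$ mix several groups.

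*Step 5: conclusion.* In case (a), $f_U=0$. On $E\setminus\mathcal N$, Step 2 and (14)–(16) give $\mathcal K(\widetilde U,\widetilde V)\le C\Gamma\le C\widetilde B$. So (4) does not reject when $A$ is large.

In case (b), $f_U=f_V$. On $E\setminus\mathcal N$,
$$
\mathcal K(\widetilde U,\widetilde V)-A\widetilde B\ge cF^2-C_A\Gamma.\tag{17}
$$
To bound $Z(V)$, put $R_a=\min(|V_a-\mathbb EV_a|,\lambda-\delta)$. By (6),
$$
\min(|V_a|,\lambda)\le\min(|f_{V,a}|,\lambda)+C\delta+R_a .
$$
The $R_a^2$ are independent, lie in $[0,(\lambda-\delta)^2]$, and have means at most $Cvt/m$. By Bernstein's inequality and Step 1, with probability at least $1-2e^{-10\ell}$,
$$
\operatorname{ave}R_a^2\le C\Big\{\frac{vt}m+\frac{(\lambda-\delta)^2\ell}P\Big\}\le C\Big\{\frac{vt}m+\frac\ell N+\frac{\tau^2t\ell}N\Big\}\le C\Big\{\frac{vt}m+\delta^2\Big\}.
$$
On this event, (10) gives $zZ(V)\le C\delta(F+\delta)$, and hence $\Gamma\le C\delta(F+\delta)$.

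Finally, (5), (12) and $\lambda\ge\delta$ give
$$
(cM-C)\delta\le\operatorname{ave}|f_{V,a}|\le C(F+F^2/\delta).
$$
So $F/\delta$ exceeds any prescribed constant once $M$ is large, and the right side of (17) is then positive. ∎

### A.3 Proof of Theorem 1

Consider a partition $\mathcal P\ne\mathcal G$ with at least $K_0$ blocks. Call two indices a *split pair* if they share a true group but not a block of $\mathcal P$. A split pair exists, since otherwise $\mathcal P$ would be a strict coarsening of $\mathcal G$. For each such $\mathcal P$, fix a maximal family of disjoint split pairs, and let $k\ge1$ be its size.

At most $n^{8k}$ partitions have a given value of $k$, by the following count.

- The pairs can be chosen in at most $n^{2k}$ ways.
- Delete their $2k$ indices. By maximality, what remains of each true group lies in a single block of $\mathcal P$. At least $K_0-2k$ blocks remain nonempty. The remaining partition therefore arises from the remainders of the true groups by at most $2k$ merges, which leaves at most $n^{4k}$ possibilities.
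- Reinsert the deleted indices one at a time. Each joins an existing block or opens a new one, which gives at most $n^{2k}$ possibilities.

If $\mathcal P$ is certified and $E$ holds, then the events $\mathcal N$ of Lemma A.3(a) occur for all $k$ pairs. The reference sets are determined by $\mathcal P$ and the pairs are disjoint, so these events are independent given $\mathcal F$. Hence
$$
\mathbb P(E,\ \text{some such }\mathcal P\text{ is certified})\le\sum_{k\ge1}n^{8k}(2e^{-10\ell})^k\le Ce^{-2\ell}.
$$
This proves statement 1.

Under the separation condition of statement 2, Lemma A.3(b) and a union bound over at most $n^2$ tests show that $\mathcal G$ is certified, except with probability $Ce^{-\ell}$. Outside the exceptional events above, it is the only certified partition with at least $K_0$ blocks. So $\widehat{\mathcal G}=\mathcal G$.

For statement 3, apply Lemma A.3 with $S=\{i\}$ and $S'=\{i'\}$, and take a union bound over pairs. Adding the failure probability of Lemma A.1 completes the proof. ∎

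### A.4 Proof of Theorem 2

We use the standard prior of bumps with random signs (Ingster and Suslina, 2003). Let $\delta=c_0\rho(m)$, where $c_0$ is small and is chosen last.

Fix a smooth nonzero function $0\le b\le1$ with compact support in the interior of $T_0$. Let $b_T$ be its affine copy on $T\in\triangle_L$, where $L=\lfloor c_1\delta^{-1/(d+1)}\rfloor$. For independent uniform signs $\xi_T$, put
$$
f_\xi=\frac\delta2\sum_T\xi_Tb_T,\qquad\theta_j=\sum_T\xi_Tb_T(\boldsymbol p_j).
$$
For a small fixed $c_1$ and all sufficiently small $c_0$, we have $L\asymp\delta^{-1/(d+1)}$, the function $f_\xi$ satisfies (A1), and $\|f_\xi\|_1\ge c\delta$. For large $N$ we also have $L\le2N^{2/7}$. Condition on a design satisfying Lemma A.1, so that each tetrahedron contains at most $N_*=CN\delta^\beta$ locations.

For $|\theta|\le1$, let $Q_\theta$ put mass $\gamma(1\pm s\theta)/2$ at $\pm\delta/(2\gamma s)$ and mass $1-\gamma$ at zero. We use two types:
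$$
\text{dense: }(\gamma,s)=(1,\delta),\qquad\text{sparse: }(\gamma,s)=(\delta^{q'},1).
$$
Both have mean $\delta\theta/2$ and $L^q$ norm $1/2$, so their centred versions satisfy the moment bound in (A2). Direct calculation gives
$$
\int\frac{dQ_\theta}{dQ_0}\frac{dQ_{\theta'}}{dQ_0}\,dQ_0=1+\gamma s^2\theta\theta',\qquad
\int\big(\sqrt{dQ_\theta}-\sqrt{dQ_{-\theta}}\big)^2\le2\gamma s^2\theta^2.\tag{18}
$$

In each case below we construct two priors. They are supported on disjoint sets of partitions, and the laws of the observed data under them are within $0.1$ in total variation. Any estimator then has average error at least $0.45$ given the design, and at least $1/3$ unconditionally for large $N$.

**Case 1: $\rho(m)=\rho_0(m)$.** No corruption is used. We reduce to classification with labelled data, as in Ndaoud (2022). Use the dense type if $q\ge2$ and the sparse type otherwise, so that $\gamma s^2=\delta^r$.

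Clouds $1,\dots,m$ have laws $Q_{\theta_j}$, and thus mean $f_\xi$. Under the first prior, all other clouds have law $Q_0$ and mean zero. Under the second, one uniformly chosen cloud $i>m$ has laws $Q_{\theta_j}$ instead.

Let $\mathcal L_i$ be the likelihood ratio for the choice $i$, after integrating out $\xi$. Under the first prior and given the first $m$ clouds, the $\mathcal L_i$ are i.i.d. with mean one. The chi-square divergence between the two data laws is therefore at most $\mathbb E\mathcal L_n^2/(n-m)$.

Let $\xi,\xi'$ be independent draws from the posterior given the first $m$ clouds, and put $x_T=\delta^r\sum_jb_T(\boldsymbol p_j)^2$. By (18) and independence across tetrahedra,
$$
\mathbb E\mathcal L_n^2\le\prod_T\mathbb Ee^{x_T\xi_T\xi_T'}=\prod_T(\cosh x_T+\pi_T\sinh x_T),\qquad\pi_T=\mathbb E\xi_T\xi'_T .
$$
Let $p_\pm$ be the densities of the first $m$ clouds on $T$ given $\xi_T=\pm1$. By (18) and subadditivity of squared Hellinger distance,
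$$
\pi_T=\int\frac{(p_+-p_-)^2}{2(p_++p_-)}\le\int(\sqrt{p_+}-\sqrt{p_-})^2\le2mx_T .
$$
Each factor in the product is thus at most $\exp\{\min(x_T,3mx_T^2)\}$. By (1), for small $c_0$,
$$
\log\mathbb E\mathcal L_n^2\le\min\{N\delta^r,\ CmN^2\delta^{2r+\beta}\}\le\tfrac12\log n .
$$
The divergence is at most $2/\sqrt n$, which suffices for large $n$.

**Case 2: $\rho(m)=\rho_1(\alpha)$.** Here $\alpha N\ge\log n$. An adaptive adversary can align outliers with the realized noise, a mechanism known from robust mean testing (Narayanan, 2022; Canonne et al., 2023). We let it alter all the other clouds in response to the noise of cloud 1.

Fix signs $\zeta_2,\dots,\zeta_n$, with at least $m$ of each kind. The two priors take $\zeta_1=1$ and $\zeta_1=-1$. Cloud $i$ has laws $Q_{\zeta_i\theta_j}$, so the group means are $\pm f_\xi$. Clouds $i\ge2$ use the sparse type, and from now on $\gamma=\delta^{q'}$. Cloud 1 uses the dense type if the middle term of (2) is the largest, and the sparse type otherwise.

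Let $\vartheta$ be the maximum over $T$ of the total variation distance between the laws of cloud 1 on $T$ given $\xi_T=1$ and $\xi_T=-1$. Always $\vartheta\le1$. For the dense type, (18) gives $\vartheta\le\delta\sqrt{2N_*}$. For the sparse type, $\vartheta\le\gamma N_*$. According to which term of (2) is the largest, bound $\gamma\vartheta$ by
$$
\delta^{q'},\qquad C\sqrt N\,\delta^{q'+1+\beta/2},\qquad\text{or}\qquad CN\delta^{2q'+\beta}.
$$
In every case $\gamma\vartheta\le Cc_0\alpha$.

We now couple the clean arrays $Y,Y'$ under the two priors. Cloud 1 has the same marginal law under both, so give it the same data in both. Given these data, couple the two posterior signs $\xi_T,\xi'_T$ optimally, independently over $T$. If $p_\pm$ now denote the two densities of cloud 1 on $T$, the posterior probabilities of $+1$ are $p_+/(p_++p_-)$ and $p_-/(p_++p_-)$. Hence
$$
\mathbb P(\xi_T\ne\xi'_T)=\tfrac12\int|p_+-p_-|\le\vartheta .
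$$
For $i\ge2$ and $\boldsymbol p_j\in T$, draw $R_{ij}\sim Q_{b_T(\boldsymbol p_j)}$ independently of everything else. Set $Y_{ij}=\zeta_i\xi_TR_{ij}$ and $Y'_{ij}=\zeta_i\xi'_TR_{ij}$. Both arrays have the required laws.

By Markov's inequality, with probability at least $0.95$, at most $20\vartheta N$ locations lie in tetrahedra with $\xi_T\ne\xi'_T$. Given such signs, the number of discrepancies in each cloud is binomial with mean at most $20\gamma\vartheta N$. For small $c_0$, it exceeds $\alpha N$ with probability at most
$$
(20e\gamma\vartheta/\alpha)^{\alpha N}\le e^{-2\alpha N}\le n^{-2}.
$$
So, for large $n$, every cloud has at most $\alpha N$ discrepancies with probability at least $0.9$.

Under the first prior, the adversary draws $Y'$ from its conditional law given $Y$. It releases $Y'$ if the budget allows, and releases $Y$ otherwise. Under the second prior it does nothing. The two observed laws are within $0.1$ in total variation. ∎

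### A.5 Proof of Proposition 4

Choose $a\in(2+\eta,1+\nu)$. For a sequence $N_k\to\infty$, put $s_k=N_k\lceil N_k^\nu\rceil$ and $x_k=s_k^{1/a}$, so that $x_k/N_k\to\infty$. Let $N_k$ grow so fast that
$$
\sum_ks_k^{(2+\eta)/a-1}<1,\qquad x_{k-1}=o(x_k/N_k),\qquad s_k\sum_{l>k}s_l^{-1}\to0 .
$$
Give the error law mass $1/(2s_k)$ at each of $\pm x_k$, and put the remaining mass at zero. This law has a finite moment of order $2+\eta$. For $N=N_k$, with probability tending to $e^{-1}$, exactly one error has modulus $x_k$ and all others have modulus at most $x_{k-1}$.

A penalized spline fit does not increase the Euclidean norm of the data vector. It also preserves the average, because constants are unpenalized. On the above event, the empirical $L^1$ distances between the fits of the unaffected clouds are therefore $O(x_{k-1})$. The fit of the affected cloud is at distance at least $x_k/N_k-O(x_{k-1})$ from each of them. For large $k$, complete linkage leaves this cloud as a singleton until the final merge, so no stage equals $\mathcal G$. ∎

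## References

Alqallaf, F., Van Aelst, S., Yohai, V. J. and Zamar, R. H. (2009). Propagation of outliers in multivariate data. *Ann. Statist.* 37.

von Bahr, B. and Esseen, C.-G. (1965). Inequalities for the $r$th absolute moment of a sum of random variables, $1\le r\le2$. *Ann. Math. Statist.* 36.

Birgé, L. (2006). Model selection via testing: an alternative to (penalized) maximum likelihood estimators. *Ann. Inst. H. Poincaré Probab. Statist.* 42.

Canonne, C., Hopkins, S. B., Li, J., Liu, A. and Narayanan, S. (2023). The full landscape of robust mean testing: sharp separations between oblivious and adaptive contamination. arXiv:2307.10273.

Catoni, O. (2012). Challenging the empirical mean and empirical variance: a deviation study. *Ann. Inst. H. Poincaré Probab. Statist.* 48.

Chen, J. and Yang, Y. (2026). Sharp partial recovery guarantees in high-dimensional Gaussian mixture models with a growing number of components. arXiv:2612.33677.

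Chen, X. and Yang, Y. (2021). Cutoff for exact recovery of Gaussian mixture models. *IEEE Trans. Inform. Theory* 67.

Dong, H., Zhu, H., Wang, X., Wang, X. and Song, X. (2026). Homogeneity pursuit for 3D point clouds. arXiv:2610.35417.

Even, B., Giraud, C. and Verzelen, N. (2024). Computation-information gap in high-dimensional clustering. arXiv:2402.18378.

Freedman, D. A. (1975). On tail probabilities for martingales. *Ann. Probab.* 3.

Ingster, Yu. I. and Suslina, I. A. (2003). *Nonparametric Goodness-of-Fit Testing Under Gaussian Models*. Springer.

Jana, S., Yang, K. and Kulkarni, S. (2023). Adversarially robust clustering with optimality guarantees. arXiv:2306.09977.

Kania, L., Manole, T., Wasserman, L. and Balakrishnan, S. (2025). Testing imprecise hypotheses. arXiv:2510.20717.

Lai, M.-J. and Schumaker, L. L. (2007). *Spline Functions on Triangulations*. Cambridge University Press.

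Li, Y. and Neykov, M. (2026). Minimaxity in robust nonparametric regression: from heavy-tailed to sub-Gaussian assumptions. arXiv:2611.17744.

Narayanan, S. (2022). Private high-dimensional hypothesis testing. *Conference on Learning Theory*.

Ndaoud, M. (2022). Sharp optimal recovery in the two component Gaussian mixture model. *Ann. Statist.* 50.

Székely, G. J. and Rizzo, M. L. (2009). Brownian distance covariance. *Ann. Appl. Stat.* 3.

Vogt, M. and Linton, O. (2017). Classification of non-parametric regression functions in longitudinal data models. *J. R. Stat. Soc. B* 79.

Vogt, M. and Linton, O. (2020). Multiscale clustering of nonparametric regression curves. *J. Econometrics* 216.
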